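# Infinitely many thresholds for compressed sensing in the presence of speckle noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a signal with $n$ entries in a fixed interval $[a,b]$, $0<a<b$, from one look of $m$ real Gaussian measurements with speckle noise and no additive noise. The signal is described by a lossy code of rate $r$ and fixed distortion $\delta$. We ask for the smallest mean square error that can be guaranteed for all such codes, when $m/n\to0$ and $nr\to\infty$. Earlier work found one threshold, at $m\asymp n\sqrt r$. We show that there is one at $m\asymp n\,r^{1/(2q)}$ for every integer $q\ge1$, and we find the exact limiting error at and between these thresholds. Between the $q$-th threshold and the next, the largest excess of the error over $\delta$ is exactly $e_q^2$, where $e_q$ is the error of the best polynomial approximation of degree $q$ to the square root on $[a^2,b^2]$. An explicit estimator achieves error $\delta+e_q^2+o(1)$. The lower bounds between thresholds also hold for every matrix with leverage scores $O(m/n)$. Finally, when $\sqrt n\ll m\ll n$, compression-based maximum likelihood can have constant error while the optimal error tends to zero.

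## I. Introduction

### A. Problem statement

Coherent imaging systems, such as synthetic aperture radar and digital holography, see each pixel multiplied by a random factor called speckle. Zhou, Jalali and Maleki [1] asked whether a structured image can be recovered from fewer measurements than pixels under this noise. Without additive noise, their model is

$$\mathbf y=A(\mathbf x\odot\mathbf w),\qquad \mathbf x\in[a,b]^n. \tag{1}$$

Here $0<a<b$, the product $\odot$ is entrywise, $\mathbf w\sim\mathcal N(0,I_n)$, and the known matrix $A\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1)$ entries independent of $\mathbf w$.

They describe structure by a lossy code of rate $r$ and distortion $\delta$, and maximize the likelihood over its codewords. Their bound on the mean square error (MSE) has the form

$$\rho_1\sqrt{nr/m}+\rho_2b^2\delta, \tag{2}$$

where $\rho_1$ and $\rho_2$ involve high powers of $\alpha=b/a$. The first term has since been sharpened. The second is the price of an imperfect signal model, and it raises three questions.

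1. What is the best guarantee in terms of $r$ and $\delta$ that any estimator can offer?
2. How many measurements bring the error down to the code's own distortion $\delta$?
3. Does maximum likelihood (ML) achieve the best guarantee?

We answer them for $m=o(n)$, $nr\to\infty$ and fixed $\delta$ (the counterexample to ML lets $\delta\to0$).

For noiseless linear measurements $\mathbf y=A\mathbf x$, the second question is easy. If $m\gg nr$, then $A/\sqrt m$ nearly preserves the distance from $\mathbf x$ to every codeword, so the least-squares codeword of [8] has error at most $\delta+o(1)$. Under speckle noise, for $0<\delta<(b-a)^2/4$, the same guarantee holds for all codes if and only if

$$\frac{\log(1/r)}{\log(n/m)}\to\infty .$$

In particular, $m=n^{0.99}$ measurements are not enough, however slowly the number of bits $nr$ grows.

### B. Related work

The bound (2) was corrected in [2]. As noted in [3], the corrected result concerns $m$ and $n$ of the same order.

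For classes of effective dimension $k$, Chen et al. [3] improved the analysis of ML. Xing, Jana and Maleki [4] then showed, under mild growth conditions, that the worst-case minimax MSE is of order $nk\log n/m^2$ for one look and $m\le n$. With $nr$ in place of $k\log n$, this is $r(n/m)^2$, which gives the threshold $m\asymp n\sqrt r$. Preconditioned gradient descent attains this rate [5]. Phase distortions are treated in [6], and nonparametric denoising in [7].

These papers assume that the signal belongs to the model class, and they determine errors up to constants. As far as we know, the dependence on $\delta$ has not been examined since [1], [2]. The thresholds with $q\ge2$ appear only when $\delta>0$.

Several of our tools come from elsewhere.

- The duality between moment matching and polynomial approximation is from the estimation of nonsmooth functionals [9], [10].
- Matched moments are known to control information at low signal-to-noise ratio [11], [12].
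- Revealing observations in random order is a device of Montanari [13].
- Lemma 1 uses standard Gaussian conditioning, as in [14].
- Our lower bound combines a strong converse [15] with the near-orthogonality of random codewords, as in the all-or-nothing phenomenon [16].

### C. Notations and definitions

We write $\beta=m/n$ and $s(\mathbf x)=\|\mathbf x\|^2/n$. Logarithms are natural. The notation $u\ll v$ means $u/v\to0$ as $n\to\infty$. Constants $c,C>0$ may depend on $a$, $b$, $q$ and other quantities that are held fixed, but not on $n$, $m$ or $r$.

The columns of $A$ are $\mathbf a_i$. Relative entropy is denoted by $\mathrm{KL}$. The Hermite polynomials $H_k$ are normalized so that $\mathbb E H_k(G)^2=k!$ for $G\sim\mathcal N(0,1)$. The density of $\mathcal N(0,1+t)$ with respect to $\mathcal N(0,1)$ is

$$\Lambda(t,z)=(1+t)^{-1/2}e^{tz^2/(2+2t)}=\sum_{k\ge0}\frac{t^kH_{2k}(z)}{2^kk!}, \tag{3}$$

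where the series converges in $L^2(\mathcal N(0,1))$ for $|t|<1$.

### D. Paper organization

Section II explains the phenomenon with an example. Section III defines the optimal guarantee and its limit. Section IV states the main results, and Section V discusses two estimators. Section VI contains the proofs, and Section VII concludes.

## II. An illustrative example

This section is motivation only. Let $a=1$ and $b=4$, and compare two image patches. The first is constant and equal to $2$. In the second, four fifths of the pixels equal $1$ and the rest equal $4$, in random positions. A piecewise constant code should represent the patches by their means, $2$ and $1.6$. But both have mean square $4$. They first differ in the mean of $x^4$, which is $16$ for one and $52$ for the other.

Now consider the normalized matched filter

$$\mathbf z=A^T\mathbf y/\|\mathbf y\|. \tag{4}$$

Its entries behave like independent $\mathcal N(0,1+\beta x_i^2/s(\mathbf x))$ variables. By (3), a difference in the mean of $x^{2q}$ carries information of order $\beta^{2q}$ per pixel. The code has $r$ bits per pixel to be identified, so it can use this moment only if $r\lesssim\beta^{2q}$.

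Thus the even moments become available one at a time as $m$ grows. The mean of $x$, which the loss depends on, is not determined by any finite number of them.

## III. Structured signals

A code of rate $r$ has a codebook $\mathcal C$ with at most $2^{nr}$ elements. Clipping the codewords does not increase distortion, so we take $\mathcal C\subset[a,b]^n$. The largest class that it represents with distortion $\delta$ is

$$\mathcal Q(\mathcal C,\delta)=\Big\{\mathbf x\in[a,b]^n:\ \min_{\mathbf c\in\mathcal C}\|\mathbf x-\mathbf c\|^2\le n\delta\Big\}.$$

The best possible replacement for (2) is therefore

$$R(m,n,r,\delta)=\sup_{|\mathcal C|\le2^{nr}}\ \inf_{\hat{\mathbf x}}\ \sup_{\mathbf x\in\mathcal Q(\mathcal C,\delta)}\frac1n\,\mathbb E\|\hat{\mathbf x}(A,\mathbf y)-\mathbf x\|^2 .$$

The estimator may depend on $\mathcal C$ and $\delta$, and need not output a codeword. The function $R$ is nonincreasing in $m$ and nondecreasing in $r$ and $\delta$. The constant estimate $(a+b)/2$ shows that $R\le(b-a)^2/4$.

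The limit of $R$ is a moment problem for a single pixel. Consider triples of random variables $(U,V,X)$ with $X\in[a,b]$. One can think of $X$ as the pixel, of $U$ as what the estimator knows about it, and of $V$ as what the codeword would add. Put

$$\Delta_j=\mathbb E[X^{2j}\mid U,V]-\mathbb E[X^{2j}\mid U],\qquad \kappa_j=2^{-2j-1}\binom{2j}{j}.$$

For $q\ge1$ and $\lambda,\delta\ge0$, let $D_q(\lambda,\delta)$ be the supremum of $\mathbb E\operatorname{Var}(X\mid U)$ subject to

$$\mathbb E\operatorname{Var}(X\mid U,V)\le\delta,\qquad \Delta_1=\dots=\Delta_{q-1}=0,\qquad \kappa_q\,\mathbb E\Delta_q^2\le\lambda\,(\mathbb EX^2)^{2q}. \tag{5}$$

We write $D_q(\delta)=D_q(0,\delta)$ and $D_0(\delta)=(b-a)^2/4$. Finally, let

$$e_q=\min_{\deg p\le q}\ \max_{x\in[a,b]}|x-p(x^2)|.$$

For instance, $e_0=(b-a)/2$ and $e_1=(b-a)^2/(8(a+b))$.

## IV. Compressed sensing with an imperfect code

### A. Main theoretical result

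**Theorem 1.** *Fix $\delta\ge0$, and let $n\to\infty$ with $\beta=m/n\to0$ and $nr\to\infty$.*

1. *If $(r\log2)/\beta^{2q}\to\lambda\in(0,\infty)$ for a fixed integer $q\ge1$, then $R(m,n,r,\delta)\to D_q(\lambda,\delta)$.*
2. *If $\beta^{2q+2}\ll r\ll\beta^{2q}$ for a fixed integer $q\ge0$, then $R(m,n,r,\delta)\to D_q(\delta)$.*

The first corollary evaluates the plateaus in part 2 and shows that they are all different.

**Corollary 1.** *The functions $D_q$ have the following properties.*

1. *For every $q\ge0$, $\max_{\delta\ge0}\,(D_q(\delta)-\delta)=e_q^2$. Moreover, $e_0>e_1>\cdots>0$ and $e_q\to0$.*
2. *If $0<\delta<(b-a)^2/4$, then $D_q(\delta)>\delta$ for every $q$, and $D_q(\delta)>D_{q+1}(\delta)$ for infinitely many $q$.*
3. *We have $D_1(\delta)\le\rho_*\delta$, and $D_1(\delta)/\delta\to\rho_*$ as $\delta\downarrow0$, where*

$$\rho_*=1+\Big(\frac{\sqrt\alpha-1}{\sqrt\alpha+1}\Big)^2 .$$

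**Remark 1.** Suppose that $nr=n^{o(1)}$ tends to infinity and $m=n^\mu$. The theorem then gives the following picture.

| Exponent $\mu$ | Limit of $R$ | Largest excess over $\delta$ |
|---|---|---|
| $0<\mu<\frac12$ | $(b-a)^2/4$ | $e_0^2$ |
| $\frac12<\mu<\frac34$ | $D_1(\delta)$ | $e_1^2$ |
| $\frac34<\mu<\frac56$ | $D_2(\delta)$ | $e_2^2$ |
| $1-\frac1{2q}<\mu<1-\frac1{2q+2}$ | $D_q(\delta)$ | $e_q^2$ |

**Remark 2.** For $\beta^4\ll r\ll\beta^2$, the best coefficient of $\delta$ in a bound like (2) is exactly $\rho_*$. It is greater than $1$, and less than $2$ for every dynamic range $\alpha$. Also, $D_q(0)=0$ for every $q\ge1$. This is why only the first threshold is visible when the model is exact.

**Corollary 2.** *Fix $0<\delta<(b-a)^2/4$, and let $\beta\to0$ and $nr\to\infty$. Then $\limsup R(m,n,r,\delta)\le\delta$ if and only if $\log(1/r)/\log(n/m)\to\infty$.*

### B. Other measurement matrices

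The lower bounds on the plateaus do not need a Gaussian matrix. For a deterministic $A$ of rank $m$, define $R_A$ in the same way as $R$, and let $P=A^T(AA^T)^{-1}A$. The entries $P_{ii}$ are the leverage scores of $A$.

**Theorem 2.** *Fix $q\ge0$ and $\delta\ge0$. Let $\beta\to0$, $nr\to\infty$ and $r\gg\beta^{2q+2}$. If $\max_iP_{ii}=O(\beta)$, then $\liminf R_A(m,n,r,\delta)\ge D_q(\delta)$.*

This covers any $m$ rows of a Hadamard or discrete cosine matrix.

## V. Recovery algorithms

### A. Maximum likelihood

The estimator of [1] returns the codeword that minimizes

$$f(\mathbf c)=\log\det\big(A\operatorname{diag}(\mathbf c)^2A^T\big)+\mathbf y^T\big(A\operatorname{diag}(\mathbf c)^2A^T\big)^{-1}\mathbf y .$$

**Theorem 3.** *Let $n$ be even, $\sqrt n\ll m\ll n$, and $m/n\ll\delta_n\ll1$. There are a codebook $\mathcal C$ with two codewords and a signal $\mathbf x\in\mathcal Q(\mathcal C,\delta_n)$ for which the ML estimate satisfies*

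$$\tfrac1n\|\hat{\mathbf x}_{\rm ML}-\mathbf x\|^2\ge(b-a)^2/4$$

*with probability tending to one. In contrast, $R(m,n,1/n,\delta_n)\to0$.*

So (2), with bounded constants, does not extend to $m=o(n)$, although the arXiv version of [1] states it for all $m<n/4$. The cause is that the likelihood weights an error in overall brightness about $n/m$ times more than other errors. The same anisotropy motivates the preconditioner of [5].

### B. A moment-based estimator

The upper bound in Theorem 1 is not constructive. The following estimator is explicit and does not need to know $\delta$. Fix $q\ge1$, and let $p(u)=\sum_{j=0}^qp_ju^j$ attain $e_q$. Define

$$\psi_j(z)=\sum_{k=0}^j(-1)^k\binom jk e^k\cos(\sqrt{2k}\,z).$$

1. Compute $\mathbf z$ from (4), and let $\hat s$ be $\|\mathbf y\|^2/(mn)$ clipped to $[a^2,b^2]$.
2. Set $\tilde x_i=\sum_{j=0}^qp_j(\hat s/\beta)^j\psi_j(z_i)$.
3. Return the Euclidean projection $\hat{\mathbf x}$ of $\tilde{\mathbf x}$ onto the convex hull of $\mathcal C$.

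**Theorem 4.** *Let $m\le n$ and $nr\ge1$. For every codebook $\mathcal C\subset[a,b]^n$ of rate $r$ and every $\mathbf x\in[a,b]^n$,*

$$\frac1n\mathbb E\|\hat{\mathbf x}-\mathbf x\|^2\le\frac1n\min_{\mathbf c\in\mathcal C}\|\mathbf x-\mathbf c\|^2+e_q^2+C\Big(\sqrt r\,\Big(\frac nm\Big)^q+\frac mn\Big),$$

*where $C$ depends only on $a$, $b$ and $q$.*

The last term vanishes on the $q$-th plateau. There, by Theorem 1 and Corollary 1, no estimator satisfies this bound with a smaller constant in place of $e_q^2$. We make no claim about the computational cost of the projection.

## VI. Proofs

Throughout, $K=nr\log2$.

### A. Preliminaries

**Lemma 1.** *Fix $\mathbf x\in[a,b]^n$ and $m\le n$. Let $\mathbf v=\mathbf x\odot\mathbf w$, $\bar{\mathbf v}=\mathbf v/\|\mathbf v\|$ and $\tau=\sqrt{\beta/s(\mathbf x)}$. On an enlarged probability space,*

$$\mathbf z=\mathbf g+(\chi-\langle\mathbf g,\bar{\mathbf v}\rangle)\,\bar{\mathbf v}, \tag{6}$$

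*where $\mathbf g\sim\mathcal N(0,I_n)$, $\chi$ has the chi distribution with $m$ degrees of freedom, and $\mathbf g,\chi,\mathbf w$ are independent. The vector $\mathbf z^\circ=\mathbf g+\tau\mathbf v$ has independent $\mathcal N(0,1+\beta x_i^2/s(\mathbf x))$ entries, and*

$$\mathbb E\|\mathbf z-\mathbf z^\circ\|^2\le C,\qquad \mathrm{KL}(P_{\mathbf z}\|P_{\mathbf z^\circ})\le C,\qquad \mathbb E(\hat s-s(\mathbf x))^2\le C/m .$$

*Proof.* Condition on $\mathbf v$, and let $\Pi=I-\bar{\mathbf v}\bar{\mathbf v}^T$. The matrix $A\Pi$ is independent of $\mathbf y=A\mathbf v$. Hence $\Pi\mathbf z\sim\mathcal N(0,\Pi)$ is independent of $\chi:=\langle\mathbf z,\bar{\mathbf v}\rangle=\|\mathbf y\|/\|\mathbf v\|$, which has the chi distribution. Take $\mathbf g=\Pi\mathbf z+\xi\bar{\mathbf v}$ with an independent $\xi\sim\mathcal N(0,1)$. This gives (6).

Since $|\sqrt u-1|\le|u-1|$, we have $\mathbb E(\chi-\sqrt m)^2\le2$ and

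$$\mathbb E(\tau\|\mathbf v\|-\sqrt m)^2\le m\operatorname{Var}(\|\mathbf v\|^2/\|\mathbf x\|^2)\le2\alpha^2\beta .$$

Thus $\mathbb E(\chi-\tau\|\mathbf v\|)^2\le C$. The first bound follows from $\mathbf z-\mathbf z^\circ=(\chi-\xi-\tau\|\mathbf v\|)\bar{\mathbf v}$.

Given $\mathbf v$, the laws of $\mathbf z$ and $\mathbf z^\circ$ differ only along $\bar{\mathbf v}$, where they are the law of $\chi$ and $\mathcal N(\tau\|\mathbf v\|,1)$. By Stirling's formula, the density of $\chi$ is bounded uniformly in $m$. The conditional divergence is therefore at most $C+\frac12\mathbb E[(\chi-\tau\|\mathbf v\|)^2\mid\mathbf v]$. Convexity of $\mathrm{KL}$ gives the second bound.

Finally, $\|\mathbf y\|^2/(mn)$ is the product of the independent variables $\chi^2/m$ and $\|\mathbf v\|^2/n$. They have means $1$ and $s(\mathbf x)$ and variances $O(1/m)$. Clipping only reduces the error. ∎

**Lemma 2.** *The set of values of*

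$$\Phi=\big(\mathbb E\operatorname{Var}(X\mid U),\ \mathbb E\operatorname{Var}(X\mid U,V),\ \mathbb EX^2,\ \mathbb E\Delta_1^2,\dots,\mathbb E\Delta_q^2\big)$$

*over all triples is compact and convex. Each value is attained by a triple that takes finitely many values.*

*Proof.* Let $\mathcal K$ be the convex hull of $\{(x,x^2,x^4,\dots,x^{2q}):x\in[a,b]\}$. First suppose that $U$ is constant. Then $\Phi$ is a continuous function of the first and second moments of the $\mathcal K$-valued vector

$$Y=\mathbb E[(X,X^2,X^4,\dots,X^{2q})\mid V].$$

Over all laws on $\mathcal K$, these moments range over the convex hull of a compact set, which is compact. By Carathéodory's theorem, each value is attained by a finitely valued $Y$, and each point of $\mathcal K$ is the moment vector of a finitely valued $X$. So triples with constant $U$ give a compact set $\mathcal S_0$ of values, all attained by finite triples.

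For general $U$, the vector $\Phi$ is an average of points of $\mathcal S_0$. Conversely, any finite convex combination is realized by letting $U$ select the component. The set of all values is thus the convex hull of $\mathcal S_0$. ∎

**Lemma 3.** *Fix $j\ge1$ and let $\beta\to0$. Suppose that the random variables $(U,V,\Theta,Z)$, which may depend on $\beta$, satisfy $\Theta\in[0,\alpha^2]$ and*

$$\mathbb E\,\mathrm{KL}\big(P_{Z\mid U,V,\Theta}\,\|\,\mathcal N(0,1+\beta\Theta)\big)=o(\beta^{2j}).$$

*Let $\tilde\Delta_j=\mathbb E[\Theta^j\mid U,V]-\mathbb E[\Theta^j\mid U]$. Then*

$$I(V;Z\mid U)\ge\beta^{2j}\big(\kappa_j\,\mathbb E\tilde\Delta_j^2-o(1)\big).$$

*Proof.* Norms and inner products are in $L^2(\mathcal N(0,1))$. Fix a bounded $\psi\ne0$ orthogonal to $H_0,H_2,\dots,H_{2j-2}$, and let $d=\langle\psi,H_{2j}\rangle/(2^jj!)$. By (3), the mean of $\psi$ under $\mathcal N(0,1+t)$ is $dt^j+O(t^{j+1})$. Pinsker's inequality then gives

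$$\mathbb E[\psi(Z)\mid U,V,\Theta]=d\beta^j\Theta^j+o(\beta^j),\qquad \mathbb E[\psi(Z)^2\mid U,V,\Theta]=\|\psi\|^2+o(1), \tag{7}$$

with errors measured in root mean square.

Given $(U,V)$, apply the Donsker–Varadhan inequality with the test function $F(z)=\gamma\beta^j\tilde\Delta_j\psi(z)$, where $\gamma=d/\|\psi\|^2$. Since $F=O(\beta^j)$ uniformly,

$$\mathrm{KL}(P_{Z\mid U,V}\|P_{Z\mid U})\ge\int F\,dP_{Z\mid U,V}-\int F\,dP_{Z\mid U}-\frac12\int F^2\,dP_{Z\mid U}-O(\beta^{3j}).$$

Taking expectations and using (7),

$$I(V;Z\mid U)\ge\beta^{2j}\Big(\frac{d^2}{2\|\psi\|^2}\,\mathbb E\tilde\Delta_j^2-o(1)\Big).$$

A dense subspace is dense in every closed subspace of finite codimension. So we may let $\psi\to H_{2j}$ through bounded functions with the required orthogonality. Then $d^2/(2\|\psi\|^2)\to(2j)!/(2\cdot4^j(j!)^2)=\kappa_j$. ∎

### B. The upper bound

**Proposition 1.** *Fix $q\ge1$. If $\beta\to0$, $n\beta^{2q}\to\infty$ and $K/(n\beta^{2q})\to\lambda\in[0,\infty)$, then $\limsup R\le D_q(\lambda,\delta)$.*

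*Proof.* The $[a,b]^n$-valued estimators form a weak\* compact convex set, on which each risk is convex and lower semicontinuous. By the minimax theorem [17], the minimax risk is the supremum of the Bayes risks over finitely supported priors. It therefore suffices to bound the Bayes risk for an arbitrary sequence of codebooks and of priors on $\mathcal Q(\mathcal C,\delta)$.

*Step 1: fixing the brightness.* Partition the line into intervals of length $m^{-1/4}$, with a uniform random shift. By Lemma 1, $\hat s$ and $s(\mathbf x)$ fall in different intervals with probability $O(m^{-1/4})$, which tends to zero.

Use the Bayes rule for the prior conditioned on $s(\mathbf x)$ lying in the interval that contains $\hat s$. Its risk is at most the largest conditional Bayes risk plus $o(1)$. Passing to conditional priors and to a subsequence, we may assume that $s(\mathbf x)\to s$ uniformly on the support of the prior.

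*Step 2: reduction to one pixel.* Let $V$ be the index of a nearest codeword, so that its entropy is at most $K$. Draw a uniform permutation $\pi$ and a uniform index $T\in\{1,\dots,n\}$, independently of everything else. Set

$$U=(\pi,T,z_{\pi(1)},\dots,z_{\pi(T-1)}),\quad X=x_{\pi(T)},\quad Z=z_{\pi(T)},\quad \Theta=X^2/s(\mathbf x).$$

The Bayes risk is at most

$$\frac1n\sum_i\mathbb E\operatorname{Var}(x_i\mid\mathbf z)=\mathbb E\operatorname{Var}(X\mid\pi,T,\mathbf z)\le\mathbb E\operatorname{Var}(X\mid U).$$

Predicting $X$ by the corresponding entry of the codeword shows that $\mathbb E\operatorname{Var}(X\mid U,V)\le\delta$. The chain rules for mutual information and relative entropy, together with Lemma 1, give

$$I(V;Z\mid U)=\frac{I(V;\mathbf z)}n\le\frac Kn,\qquad \mathbb E\,\mathrm{KL}\big(P_{Z\mid U,\mathbf x}\|\mathcal N(0,1+\beta\Theta)\big)\le\frac Cn .$$

Since $(V,\Theta)$ is a function of $(U,\mathbf x)$, the last bound also holds for $P_{Z\mid U,V,\Theta}$, by convexity.

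*Step 3: passing to the limit.* As $1/n=o(\beta^{2q})$, Lemma 3 applies to every $j\le q$. It yields $\mathbb E\tilde\Delta_j^2\to0$ for $j<q$, and $\kappa_q\mathbb E\tilde\Delta_q^2\le\lambda+o(1)$. By Step 1, $\tilde\Delta_j=\Delta_j/s^j+o(1)$ uniformly, and $\mathbb EX^2\to s$. By Lemma 2, every limit point of $\Phi$ belongs to a triple, and this triple satisfies (5). ∎

### C. The lower bound

**Proposition 2.** *Under the assumptions of part 1 of Theorem 1, $\liminf R\ge D_q(\lambda,\delta)$.*

*Proof.* By Lemma 2, a finite triple attains $D_q(\lambda,\delta)$. Let $s=\mathbb EX^2$. Give probability $\eta>0$ to a new value of $U$, on which $X=\sqrt s$. This preserves $s$ and multiplies the other entries of $\Phi$ by $1-\eta$. Since $\eta$ is arbitrary, it suffices to prove

$$\liminf R\ge\mathbb E\operatorname{Var}(X\mid U)$$

for a finite triple that satisfies (5) and has

$$\lambda_0:=\kappa_q\mathbb E\Delta_q^2/s^{2q}<\lambda,$$

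and for which $\mathbb E\operatorname{Var}(X\mid U,V)$ is either less than $\delta$ or zero.

*Step 1: a random code.* Draw $U_1,\dots,U_n$ i.i.d. Given these, draw $M=\lfloor2^{nr}\rfloor$ label sequences independently, with independent entries $V_i^k\sim P(\cdot\mid U_i)$. Call all this information $\Omega$, and reveal it to the estimator. Define

$$c_i^k=\mathbb E[X\mid U=U_i,V=V_i^k],\qquad \mu_i=\mathbb E[X\mid U=U_i].$$

The codebook is $\mathcal C=\{\mathbf c^1,\dots,\mathbf c^M\}$. Pick $J$ uniformly from $\{1,\dots,M\}$, put $V_i=V_i^J$, and draw the $x_i\sim P(\cdot\mid U_i,V_i)$ independently.

The triples $(U_i,V_i,x_i)$ are i.i.d., so $\mathbf x\in\mathcal Q(\mathcal C,\delta)$ with probability tending to one. The loss is bounded. Hence, with $S=(A,\mathbf y,\Omega)$,

$$R\ge\frac1n\mathbb E\|\mathbf x-\mathbb E[\mathbf x\mid S]\|^2-o(1)=\mathbb E\operatorname{Var}(X\mid U)-\frac1n\mathbb E\|\mathbb E[\mathbf x\mid S]-\boldsymbol\mu\|^2-o(1). \tag{8}$$

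We must show that the subtracted expectation is $o(n)$.

*Step 2: leaving one pixel out.* Define

$$\Sigma_i=\sum_{k\ne i}x_k^2\mathbf a_k\mathbf a_k^T,\qquad t_i=\mathbf a_i^T\Sigma_i^{-1}\mathbf a_i,\qquad Z_i=\mathbf a_i^T\Sigma_i^{-1}\mathbf y/\sqrt{t_i}.$$

Given $A$ and $\mathbf x$, we have $Z_i\sim\mathcal N(0,1+t_ix_i^2)$. As a function of $x_i$, the density of $\mathbf y$ is proportional to $\Lambda(t_ix_i^2,Z_i)$.

Standard Gaussian bounds [18] give $\|\mathbf a_i\|^2\le2m$ and $\Sigma_i\succeq(a^2n/4)I$, except with probability $Ce^{-cm}$. Therefore

$$\mathbb P(t_i>8\beta/a^2)\le Ce^{-cm}. \tag{9}$$

In particular, $t_i\to0$ in probability.

*Step 3: reduction to decoding.* Let $\mathbf d=\mathbb E[\mathbf x\mid S,J]-\mathbf c^J$. If all pixels other than $x_i$ are also revealed, the posterior of $x_i$ is proportional to $P(x\mid U_i,V_i)\Lambda(t_ix^2,Z_i)$. The second factor tends to $1$ in probability. Jensen's inequality and bounded convergence give $\mathbb E\|\mathbf d\|^2=o(n)$.

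Put $\omega_k=\mathbb P(J=k\mid S)$. Then

$$\mathbb E[\mathbf x\mid S]-\boldsymbol\mu=\sum_k\omega_k(\mathbf c^k-\boldsymbol\mu)+\mathbb E[\mathbf d\mid S],$$

and

$$\Big\|\sum_k\omega_k(\mathbf c^k-\boldsymbol\mu)\Big\|^2\le n(b-a)^2\max_k\omega_k+\max_{k\ne l}|\langle\mathbf c^k-\boldsymbol\mu,\mathbf c^l-\boldsymbol\mu\rangle| .$$

Each inner product is a sum of $n$ independent, centered, bounded terms. By Hoeffding's inequality, the last maximum has mean $O(\sqrt{nK})$, which is $o(n)$ because $r\to0$. Also, $\mathbb E\max_k\omega_k$ is the success probability of the best decoder of $J$. It remains to show that this probability vanishes.

*Step 4: a strong converse.* In the i.i.d. model for $(U_i,V_i,x_i)$, define the information density

$$\imath=\log\frac{p(\mathbf y\mid A,U^n,V^n)}{p(\mathbf y\mid A,U^n)} .$$

On $\{\imath\le\gamma\}$, the numerator is at most $e^\gamma$ times the denominator. Summing over the $M$ disjoint decoding regions gives

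$$\mathbb E\max_k\omega_k\le\mathbb P(\imath>\gamma)+e^\gamma/M. \tag{10}$$

Let $\mathcal F_i=\sigma(A,\mathbf y,U^n,V_1,\dots,V_i)$ and

$$L_i(\ell)=\mathbb P(V_i=\ell\mid\mathcal F_{i-1})/P(\ell\mid U_i),$$

for labels $\ell$ of positive conditional probability. By Bayes' rule, $\imath=\sum_i\log L_i(V_i)$.

Fix $\theta\in(0,1]$, and let $\phi(L)=L^{1+\theta}-1-(1+\theta)(L-1)$. This function is convex, and $0\le\phi(L)\le(L-1)^2$ because $L^{1+\theta}\le(1-\theta)L+\theta L^2$. We have

$$\mathbb E[L_i(V_i)^\theta\mid\mathcal F_{i-1}]=1+G_i,\qquad G_i=\sum_\ell P(\ell\mid U_i)\,\phi(L_i(\ell)).$$

So $\prod_iL_i(V_i)^\theta/(1+G_i)$ has mean one. Markov's inequality gives, for every $u>0$,

$$\mathbb P\Big(\theta\imath>\sum_iG_i+u\Big)\le e^{-u}. \tag{11}$$

Define $L_i^*$ and $G_i^*$ in the same way, with $\mathcal F_{i-1}$ enlarged by $(V_k,x_k)$ for all $k\ne i$. Then $L_i=\mathbb E[L_i^*\mid\mathcal F_{i-1}]$, and convexity gives

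$$G_i\le\mathbb E[G_i^*\mid\mathcal F_{i-1}]. \tag{12}$$

By Step 2,

$$L_i^*(\ell)-1=\frac{\sum_x\big(P(x\mid U_i,\ell)-P(x\mid U_i)\big)\Lambda(t_ix^2,Z_i)}{\sum_xP(x\mid U_i)\Lambda(t_ix^2,Z_i)}. \tag{13}$$

Expand the numerator in $t_i$. The terms of order below $q$ vanish, since $\Delta_1=\dots=\Delta_{q-1}=0$. The heat equation gives

$$\partial_t^q\Lambda(t,z)=\Lambda(t,z)\,\frac{H_{2q}(z/\sqrt{1+t})}{(2+2t)^q},$$

and the denominator in (13) is at least $(1+t_ib^2)^{-1/2}$. Taylor's theorem therefore yields

$$G_i^*\le Ct_i^{2q}(1+|Z_i|)^{4q}e^{Z_i^2/10}\qquad\text{when }t_ib^2\le1/10. \tag{14}$$

On that event, $Z_i$ is conditionally centered Gaussian with variance at most $1.1$. So the factor multiplying $t_i^{2q}$ in (14) is bounded in $L^2$ there. In all cases $G_i^*\le C$, because the triple is finite.

*Step 5: the exact constant.* We first show that, in probability,

$$t_i/\beta\to1/s\qquad\text{and}\qquad Z_i-z_i\to0. \tag{15}$$

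Let $B=ns\,\Sigma_i^{-1}$ and $\mathbf y'=\mathbf y-x_iw_i\mathbf a_i$. Both are independent of $\mathbf a_i$. For a fixed unit vector $\mathbf u$, the form $\mathbf u^T\Sigma_i\mathbf u$ is a sum of $n-1$ independent chi-square variables with weights in $[a^2,b^2]$. Bernstein's inequality on a net of size $9^m=e^{o(n)}$, together with $s(\mathbf x)\to s$, shows that $\|B-I\|\to0$ in probability. Hence

$$ns\,t_i=\mathbf a_i^TB\mathbf a_i=m(1+o_P(1)),$$

which is the first claim. Also $\|\mathbf y'\|^2/(mn)\to s$ in probability, and

$$Z_i=\frac{\mathbf a_i^TB\mathbf y'}{\sqrt{ns\,\mathbf a_i^TB\mathbf a_i}}+\sqrt{t_i}\,x_iw_i,\qquad z_i=\frac{\mathbf a_i^T\mathbf y'+\|\mathbf a_i\|^2x_iw_i}{\|\mathbf y\|}.$$

The variable $\mathbf a_i^T(B-I)\mathbf y'/\|\mathbf y'\|$ is conditionally centered Gaussian with variance at most $\|B-I\|^2$. Moreover, $\|\mathbf a_i\|^2/\|\mathbf y\|=O_P(\sqrt\beta)$ and $\|\mathbf y\|/\|\mathbf y'\|\to1$. So both $Z_i$ and $z_i$ equal $\mathbf a_i^T\mathbf y'/\|\mathbf y'\|+o_P(1)$. This proves (15).

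Now define

$$h(u,z)=\frac{\mathbb E[\Delta_q^2\mid U=u]\,H_{2q}(z)^2}{2\cdot4^q(q!)^2s^{2q}} .$$

For a standard Gaussian $G$ independent of $U$, we have $\mathbb Eh(U,G)=\lambda_0$. As $L\to1$, $\phi(L)\sim\frac12\theta(1+\theta)(L-1)^2$. Thus (3), (13) and (15) imply

$$\beta^{-2q}G_i^*-\theta(1+\theta)h(U_i,z_i)\to0 \tag{16}$$

in probability.

The convergence in (16) also holds in $L^1$. By (14), $\beta^{-2q}G_i^*$ is bounded in $L^2$ on $\{t_i\le8\beta/a^2\}$. By (9), the complement contributes at most $C\beta^{-2q}e^{-cm}$ to its mean. This vanishes because $n\beta^{2q}\to\infty$ forces $\beta^{-2q}\le n$ and $m\ge\sqrt n$ eventually. Finally, (6) and $|\bar v_i|\le\alpha|w_i|/\|\mathbf w\|$ show that $z_i-g_i\to0$ in every $L^k$, so $h(U_i,z_i)$ is bounded in $L^2$. By symmetry, these limits are uniform in $i$.

The variable $h(U_i,z_i)$ is $\mathcal F_0$-measurable. Hence (16) still holds in $L^1$ with $\mathbb E[G_i^*\mid\mathcal F_{i-1}]$ in place of $G_i^*$. Next replace $z_i$ by $g_i$. The pairs $(U_i,g_i)$ are i.i.d., with $g_i$ independent of $U_i$, so the law of large numbers and (12) give

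$$\sum_iG_i\le n\beta^{2q}\big(\theta(1+\theta)\lambda_0+o_P(1)\big).$$

Choose $\theta$ and $\lambda'$ with $(1+\theta)\lambda_0<\lambda'<\lambda$, and take $\gamma=\lambda'n\beta^{2q}$. By (11), $\mathbb P(\imath>\gamma)\to0$. Since $\log M=(\lambda+o(1))n\beta^{2q}$, we also have $e^\gamma/M\to0$. So the right side of (10) vanishes, and (8) gives the proposition. ∎

### D. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Part 1 is Propositions 1 and 2. The upper bound in part 2 is trivial for $q=0$, and is Proposition 1 with $\lambda=0$ for $q\ge1$. For the lower bound we prove that

$$\beta\to0,\quad nr\to\infty,\quad r\gg\beta^{2q+2}\quad\Longrightarrow\quad\liminf R\ge D_q(\delta). \tag{17}$$

Replacing $r$ by $\min(r,\beta+n^{-1/2})$ preserves the hypotheses and does not increase $R$. So assume that $r\to0$.

Let $\lambda=\kappa_{q+1}\alpha^{4q+4}$. For this $\lambda$, the last constraint in (5), with $q+1$ in place of $q$, holds for every triple. Hence $D_{q+1}(\lambda,\delta)\ge D_q(\delta)$. For $q=0$, this is seen by taking $X=V$ uniform on $\{a,b\}$.

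Now raise $m$ to $\lceil n(r\log2/\lambda)^{1/(2q+2)}\rceil$. This is eventually larger than $m$, and raising $m$ does not increase $R$. Proposition 2 gives (17). ∎

*Proof of Theorem 2.* As above, assume that $r\to0$. For $q\ge1$, start from a finite triple attaining $D_q(\delta)$, and create slack in the distortion as in Proposition 2. For $q=0$, take $X=V$ uniform on $\{a,b\}$.

Steps 1–4 of Proposition 2 use the distribution of $A$ only to bound $t_i$. Here the Sherman–Morrison formula gives, uniformly in $i$,

$$t_i\le\frac{P_{ii}}{a^2(1-P_{ii})}=O(\beta).$$

Since $\Delta_1=\dots=\Delta_q=0$, the bound (14) holds with $q+1$ in place of $q$. Therefore $\mathbb E\sum_iG_i\le Cn\beta^{2q+2}=o(K)$. Apply (11) with $\theta=1$ and (10) with $\gamma=K/2$. The decoding probability vanishes, and (8) completes the proof. ∎

### E. Proofs of the corollaries

*Proof of Corollary 1.* Write $T=\mathbb E[X\mid U,V]$. Then

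$$\mathbb E\operatorname{Var}(X\mid U)=\mathbb E\operatorname{Var}(X\mid U,V)+\mathbb E\operatorname{Var}(T\mid U). \tag{18}$$

*Part 1.* Suppose that $\Delta_1=\dots=\Delta_q=0$, and let $p$ attain $e_q$. Then $T$ is within $e_q$ of $\mathbb E[p(X^2)\mid U]$. So $\operatorname{Var}(T\mid U)\le e_q^2$, and $D_q(\delta)\le\delta+e_q^2$.

Conversely, the Hahn–Banach and Riesz theorems give a signed measure on $[a,b]$ of total variation one that annihilates $1,x^2,\dots,x^{2q}$ and integrates $x$ to $e_q$. Its positive and negative parts each have mass $1/2$. Doubling them gives probability measures $\nu_\pm$ with equal even moments up to order $2q$, and with means that differ by $2e_q$.

Take $U$ constant, $V=\pm$ equiprobable, and $X\sim\nu_V$. Let $\delta_q=\mathbb E\operatorname{Var}(X\mid V)$. Then (18) gives $D_q(\delta_q)\ge\delta_q+e_q^2$.

We have $e_q>0$ because $\sqrt u$ is not a polynomial, and $e_q\to0$ by Weierstrass's theorem. Suppose that $e_q=e_{q+1}$. Chebyshev's alternation theorem would then give $q+2$ zeros of $\sqrt u-p(u)$. By Rolle's theorem, the $(q+1)$-th derivative of $\sqrt u$ would vanish somewhere, which is false.

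*Part 2.* By Lemma 2, $D_q(\delta)-\delta$ is concave on $[0,(b-a)^2/4]$. It is nonnegative at the endpoints, as triples with constant $U$ and $V$ show. It is positive at $\delta_q$, which lies in this interval by (18). Hence it is positive throughout the interior. The sequence $D_q(\delta)$ is nonincreasing and tends to $\delta$, so it drops infinitely often.

*Part 3.* Suppose that $\Delta_1=0$. Put $\sigma^2=\mathbb E[X^2\mid U]$ and $k=2\sqrt{ab}/(a+b)$. From $(X-a)(b-X)\ge0$ we get

$$k\sigma\le\frac{\sigma^2+ab}{a+b}\le T\le\sigma .$$

Consequently,

$$(\sigma-T)^2\le\frac{1-k}{1+k}(\sigma^2-T^2)=(\rho_*-1)\operatorname{Var}(X\mid U,V).$$

Since $\operatorname{Var}(T\mid U)\le\mathbb E[(\sigma-T)^2\mid U]$, equation (18) gives $D_1(\delta)\le\rho_*\delta$.

For the converse, take $U$ constant and $V\sim\mathrm{Bernoulli}(\eta)$. When $V=0$, let $X=\sqrt{ab}$. When $V=1$, let $X\in\{a,b\}$ have mean square $ab$, so that its mean is $k\sqrt{ab}$. The two terms on the right of (18) are $\eta\,ab(1-k^2)$ and $\eta(1-\eta)\,ab(1-k)^2$. The ratio of the second to the first tends to $\rho_*-1$ as $\eta\downarrow0$. ∎

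*Proof of Corollary 2.* If the ratio of logarithms diverges, then $r\ll\beta^{2q}$ for every $q$. Proposition 1 and Corollary 1 give $\limsup R\le\delta+e_q^2$ for every $q$, and $e_q\to0$.

Otherwise, there is a $q$ such that $r\ge\beta^{2q+1}$ along a subsequence. On that subsequence, (17) gives $\liminf R\ge D_q(\delta)>\delta$. ∎

### F. Proof of Theorem 3

Let $u=(a^2+b^2)/2$ and $\mathbf x=\sqrt u\,\mathbf 1$. Take $\mathbf c^1=(\sqrt u+\sqrt{\delta_n})\mathbf 1$, and let $\mathbf c^2$ have half of its entries equal to $a$ and half equal to $b$. Then $\mathbf x\in\mathcal Q(\mathcal C,\delta_n)$ and $\|\mathbf c^2-\mathbf x\|^2/n\ge(b-a)^2/4$. We show that ML chooses $\mathbf c^2$.

Write $(c_i^1)^2=u(1+\eta)$, where $\eta\asymp\sqrt{\delta_n}$. Write $(c_i^2)^2=u(1+\epsilon\sigma_i)$, where $\epsilon=(b^2-a^2)/(b^2+a^2)<1$ and the signs $\sigma_i$ sum to zero. Let

$$\bar A=(AA^T)^{-1/2}A,\qquad \boldsymbol\xi=(uAA^T)^{-1/2}\mathbf y .$$

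The vector $\boldsymbol\xi\sim\mathcal N(0,I_m)$ is independent of $A$, and

$$f(\mathbf c^k)-f(\mathbf x)=\log\det(I+\Gamma_k)+\boldsymbol\xi^T\big((I+\Gamma_k)^{-1}-I\big)\boldsymbol\xi,$$

where $\Gamma_1=\eta I$ and $\Gamma_2=\epsilon\bar A\operatorname{diag}(\boldsymbol\sigma)\bar A^T$.

For large $n$, both matrices have eigenvalues in $[-\epsilon,\epsilon]$. On this interval, $\log(1+t)-t/(1+t)\asymp t^2$. So, given $A$, the difference has mean of order $\|\Gamma_k\|_{\rm HS}^2$ and variance $O(\|\Gamma_k\|_{\rm HS}^2)$.

For the first codeword, $\|\Gamma_1\|_{\rm HS}^2\asymp m\delta_n\gg m^2/n\gg1$. For the second, let $P=\bar A^T\bar A$. The value of $\mathbb EP_{ij}^2$ is the same for all $i\ne j$, and $\sum_{i\ne j}\sigma_i\sigma_j=-n$. Since $P_{11}\sim\mathrm{Beta}(m/2,(n-m)/2)$,

$$\mathbb E\|\Gamma_2\|_{\rm HS}^2=\epsilon^2\sum_{i,j}\sigma_i\sigma_j\mathbb EP_{ij}^2\le n\,\mathbb EP_{11}^2\le3m^2/n .$$

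By Chebyshev's inequality, $f(\mathbf c^1)-f(\mathbf x)\ge c\,m\delta_n$ with probability tending to one, while $f(\mathbf c^2)-f(\mathbf x)=O_P(m^2/n)$. So ML chooses $\mathbf c^2$.

Finally, $n\beta^2\to\infty$. For every fixed $\delta>0$, Proposition 1 and Corollary 1 give $\limsup R(m,n,1/n,\delta_n)\le D_1(\delta)\le2\delta$. Hence $R(m,n,1/n,\delta_n)\to0$. ∎

### G. Proof of Theorem 4

Write $s=s(\mathbf x)$, and apply functions to vectors entrywise. Each $\psi_j$ is bounded and Lipschitz, and the binomial theorem gives

$$\mathbb E\,\psi_j(\sqrt{1+t}\,G)=(1-e^{-t})^j,\qquad G\sim\mathcal N(0,1).$$

By Lemma 1, the variables $(s/\beta)^j\psi_j(z_i^\circ)$ are independent, are bounded by $C\beta^{-j}$, and have means $x_i^{2j}+O(\beta)$. Hoeffding's inequality yields

$$\frac1n\mathbb E\max_{\mathbf c\in\mathcal C}\big|\langle\mathbf c,(s/\beta)^j\psi_j(\mathbf z^\circ)-\mathbf x^{2j}\rangle\big|\le C(\beta^{-j}\sqrt r+\beta).$$

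By Lemma 1 again, replacing $\mathbf z^\circ$ by $\mathbf z$ adds at most $C\beta^{-j}/\sqrt n$. Replacing $s$ by $\hat s$ multiplies the bound by at most $\alpha^{2j}$ and adds $C/\sqrt m$. Since $nr\ge1$, both additions are at most $C\beta^{-q}\sqrt r$. Summing over $j$, the variable

$$\Xi=\frac1n\max_{\mathbf c\in\mathcal C}|\langle\mathbf c,\tilde{\mathbf x}-p(\mathbf x^2)\rangle|$$

satisfies $\mathbb E\,\Xi\le C(\beta^{-q}\sqrt r+\beta)$. The maximum is unchanged if it is taken over the convex hull of $\mathcal C$.

Let $\mathbf c$ be a codeword nearest to $\mathbf x$. The projection satisfies $\langle\hat{\mathbf x}-\mathbf c,\hat{\mathbf x}-\tilde{\mathbf x}\rangle\le0$. Therefore

$$\begin{aligned}
\|\hat{\mathbf x}-\mathbf x\|^2-\|\mathbf c-\mathbf x\|^2
&\le-\|\hat{\mathbf x}-\mathbf c\|^2+2\langle\hat{\mathbf x}-\mathbf c,\tilde{\mathbf x}-\mathbf x\rangle\\
&\le-\|\hat{\mathbf x}-\mathbf c\|^2+2\langle\hat{\mathbf x}-\mathbf c,p(\mathbf x^2)-\mathbf x\rangle+4n\Xi\\
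&\le\|p(\mathbf x^2)-\mathbf x\|^2+4n\Xi\ \le\ ne_q^2+4n\Xi .
\end{aligned}$$

Taking expectations completes the proof. ∎

## VII. Conclusions

For one look through a Gaussian matrix with $m=o(n)$, we have found how far a guarantee based on a code's rate and distortion can be improved. The known recovery threshold is the first of an infinite sequence. At the $q$-th threshold, the $2q$-th moment of the pixels becomes usable, and the worst-case excess error falls from $e_{q-1}^2$ to $e_q^2$.

These results are worst-case over codes, and a particular code may allow a smaller error. We have not determined the limit when $m/n$ and $r$ both stay positive. We also do not know an efficient estimator that attains $D_q(\delta)$ for every $\delta$.

## References

[1] W. Zhou, S. Jalali, and A. Maleki. Compressed sensing in the presence of speckle noise. *IEEE Trans. Inform. Theory*, 68(10):6964–6980, 2022. arXiv:2108.00329.

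[2] W. Zhou, S. Jalali, and A. Maleki. Corrections to "Compressed sensing in the presence of speckle noise". *IEEE Trans. Inform. Theory*, 2024.

[3] X. Chen, S. Jana, C. A. Metzler, A. Maleki, and S. Jalali. Multilook coherent imaging: Theoretical guarantees and algorithms. arXiv:2505.23594, 2025.

[4] H. Xing, S. Jana, and A. Maleki. Minimax analysis of estimation problems in coherent imaging. arXiv:2508.18503, 2025.

[5] J. Chen, H. Yang, S. Liu, S. Jalali, and A. Maleki. Minimax optimal coherent imaging via preconditioned gradient descent. arXiv:2612.14341, 2026.

[6] S. Liu, H. Yang, J. Chen, and A. Maleki. Fundamental limits of coherent imaging in the presence of atmospheric turbulence. arXiv:2611.06784, 2026.

[7] R. Malekian, H. Xing, and A. Maleki. Is speckle noise more challenging to mitigate than additive noise? arXiv:2409.16585, 2024.

[8] S. Jalali and A. Maleki. From compression to compressed sensing. *Appl. Comput. Harmon. Anal.*, 40(2):352–385, 2016.

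[9] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113:221–253, 1999.

[10] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39(2):1012–1041, 2011.

[11] Y. Wu and S. Verdú. The impact of constellation cardinality on Gaussian channel capacity. In *Proc. Allerton Conf.*, 2010.

[12] A. S. Bandeira, J. Niles-Weed, and P. Rigollet. Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.*, 2:25–75, 2019.

[13] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 19(4):385–403, 2008.

[14] M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory*, 57(2):764–785, 2011.

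[15] J. Wolfowitz. The coding of messages subject to chance errors. *Illinois J. Math.*, 1:591–606, 1957.

[16] J. Niles-Weed and I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. In *Proc. NeurIPS*, 2020.

[17] K. Fan. Minimax theorems. *Proc. Nat. Acad. Sci. USA*, 39:42–47, 1953.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
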